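# Paired Bridge Functions for Off-Policy Evaluation in Confounded POMDPs with Weak Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in partially observable Markov decision processes (POMDPs) whose behavior policy sees the latent state. The identification theorem of Shi, Uehara, Huang and Jiang represents the policy-weighted Q-function by a function of the current observation. This is typically impossible when there are fewer observations than states. We introduce bridge functions defined on *pairs* of independent trajectories. The resulting identification theorem holds on general state spaces and contains theirs as a special case. It covers a continuous state observed through one bit, and it lets the behavior policy use both the state and the observation.

For finite models with informative pasts and futures, we give a pairwise condition that is sufficient for identification, and also necessary in positive tabular models with two actions. One ridge regression estimates the value, without knowing the number of states and without separation between their observation laws. It attains the minimax rate $(1-\gamma)^{-2}n^{-\min(\kappa,1)/2}$, where $\kappa$ measures how fast confounding vanishes between states that look alike.

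## 1 Introduction

OPE estimates the return of a new policy from data logged by another. In observational data, the logger often acts on information that was never recorded. A POMDP models this information as a latent state that confounds actions and outcomes.

Shi et al. (2022) showed that the value can still be identified through a value bridge and a weight bridge. Their theorem has two restrictions. The action must be independent of the current observation given the state. That single observation must also carry the value bridge. With a binary observation, this confines the policy-weighted Q-function to a two-dimensional space, however many states there are. A longer future is more informative, but the action affects it, so it is not a valid negative control.

We remove both restrictions and make three contributions. First, we prove an identification theorem for general state spaces that uses multi-step futures and allows any memoryless behavior policy with overlap (Theorem 1). The two time-homogeneous identification theorems of Shi et al. are special cases. We characterize exactly when the new value bridge exists (Theorem 2), and Section 5 shows that the extension is strict.

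Second, for finite models with informative pasts and futures, we show that only pairs of states with the same observation law can obstruct identification. Such a pair is harmless if, for each action, either its Q-values or its importance ratios agree. For positive tabular models with two actions, this condition is also necessary (Theorem 3).

Finally, we give a closed-form estimator whose error adapts to the separation of each pair of states (Theorems 4 and 5). A lower bound matches its dependence on the sample size and the effective horizon (Theorem 6).

### 1.1 Related Works

**OPE in confounded POMDPs.** Tennenholtz et al. (2020) treated tabular models with invertible observation matrices. Shi et al. (2022), Miao et al. (2022), Lu et al. (2023) and Bennett and Kallus (2024) allow general spaces. They need an outcome proxy that is independent of the action given the state and rich enough to carry a bridge. Kuang et al. (2025) sharpen tabular error bounds under rank conditions.

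The closest work is Section 5 of Nair and Jiang (2021), which uses extended futures through an eigendecomposition. For every action, it requires a full-rank future and a reward probability that differs across all states. In our setting, one informative action suffices, and only pairs of states that confound need to be distinguished. We also allow continuous states and obtain optimal rates. Their result covers finite horizons and history-dependent targets, which we do not study.

**Future-dependent value functions.** Representing a latent value function by a function of the future is due to Uehara et al. (2023); see also Zhang and Jiang (2024). These works require an unconfounded logger. We use the same representation with different moment equations.

**Latent variable models.** Identification from three conditionally independent views goes back to Kruskal (1977) and Hu and Schennach (2008). Causal applications include Kuroki and Pearl (2014), Deaner (2023) and Saha et al. (2026), and Guo et al. (2025) compare this approach with bridge equations. These methods recover latent components, whereas ours does not. Corollary 1 follows the idea of Alexandrovich et al. (2016) that distinct emissions become informative over several steps. Our exchange of coordinates between trajectories is a probabilistic form of the rank-one detecting map of De Lathauwer (2006). Second-order U-statistics, and rates governed by a sum of two smoothness exponents, also appear in Robins et al. (2008).

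## 2 Problem Formulation

The state and observation spaces are standard Borel, the action set $\mathcal A$ is finite, and $\gamma\in[0,1)$. The logged process is
$$O_t\sim Z(\cdot\mid S_t),\qquad A_t\sim\pi^b(\cdot\mid S_t,O_t),\qquad (R_t,S_{t+1})\sim P(\cdot\mid S_t,A_t),$$
with $|R_t|\le1$. All three kernels are unknown. Given a target policy $\pi^e(a\mid o)$ and $S_0\sim\nu$, we want $J=\mathbb E_{\pi^e}\sum_t\gamma^tR_t$.

Let $q_a(s)$ be the Q-function of the target, and put
$$p_a(s)=\Pr(A=a\mid S=s),\qquad e_a(s)=\int\pi^e(a\mid o)Z(\mathrm do\mid s),\qquad V=\sum_ae_aq_a .$$
We assume $p_a(s)>0$. The occupancy measure is $d^e=\sum_t\gamma^t\Pr_{\pi^e}(S_t\in\cdot)$.

Fix $m\ge1$. The *future* $F$ consists of the first $m$ entries of $(O_t,A_t,R_t,O_{t+1},\dots)$, and $F^+$ is the same window one step later. Then $Y=(O,A,R,F^+)$ determines $F$. Write $Q_s$ for the law of $Y$ given $S=s$. The *past* $H$ is any observed variable with $H\perp Y\mid S$, such as a window of earlier steps. Let $\mu$ be the law of $S$.

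The data are $n\ge2$ independent copies of $X=(H,Y,F^0)$, where $F^0$ is an independent future started from $\nu$. The choice $m=1$, $H=O^-$ gives the tuples of Shi et al.

We split $Y=(A,U,G)$ so that $U\perp G\mid S,A$. The default, always valid, is $U=O$ and $G=(R,F^+)$. If it is known that $R\perp S^+\mid S,A$, one may instead take $U=R$ or $U=(O,R)$, with the remaining coordinates in $G$.

Primes denote an independent copy of the data. For bounded functions we write
$$\bar f(s)=\mathbb E[f(F)\mid S=s],\qquad \bar B(s,s')=\iint B\,\mathrm dQ_s\,\mathrm dQ_{s'},$$
and call $\bar B$ the *mean* of $B$.

## 3 Partially Observable Contextual Bandits

The idea is easiest to see when $\gamma=0$, $O$ is binary, and the target always plays $a$. If $\bar f=q_a$, then $J=\mathbb Ef(F^0)$. The usual residual $1\{A=a\}(R-f(F))$ cannot test this equality, because $F$ depends on $A$.

We therefore evaluate $f$ on a second unit. The residual $1\{A=a\}(R-f(F'))$ has mean $p_a(s)\{q_a(s)-\bar f(s')\}$. This vanishes on the diagonal $s=s'$ exactly when $\bar f=q_a$. Off the diagonal, even the correct $f$ leaves the symmetrized mean
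$$\tfrac12\{p_a(s)-p_a(s')\}\{q_a(s)-q_a(s')\}.$$

To cancel it, we add $1\{A=A'=c\}(O-O')k(R,R')$ for some action $c$. The mean of this term contains the factor $\mathbb E[O\mid s,c]-\mathbb E[O\mid s',c]$, so no choice of $k$ changes the diagonal. Off the diagonal, $k$ only has to represent a divided difference. The observation thus has to distinguish states, but it does not have to span functions of the state.

## 4 OPE in Time-homogeneous POMDPs

All proofs are in Appendix A.

### 4.1 Identification

**Definition 1 (Null kernels).** Let $\tau$ exchange $U$ and $U'$. A *null kernel* is a finite sum of functions of the forms
$$B(Y,Y')-B(Y',Y)\qquad\text{and}\qquad 1\{A=A'\}(B-B\circ\tau),$$
with $B$ bounded. If $\pi^b$ is known to ignore $O$, we also allow $B-B\circ\tau_O$, where $\tau_O$ exchanges $O$ and $O'$.

Given $S=S'=s$, each exchange preserves the law of $(Y,Y')$, the second one on the event $A=A'$. Hence every null kernel satisfies $\bar N(s,s)=0$. Our main example is
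$$1\{A=A'=c\}\{u(U)-u(U')\}\,k(G,G').\tag{1}$$
With $u_c(s)=\mathbb E[u(U)\mid s,c]$, its mean is
$$p_c(s)p_c(s')\{u_c(s)-u_c(s')\}\,\mathbb E[k\mid s,s',A=A'=c].$$

A *candidate* $b=(f_a,N_a)_{a\in\mathcal A}$ consists of bounded functions $f_a(F)$ and null kernels $N_a$. Its paired Bellman residual is $\Delta_a=r_a+N_a$, where
$$r_a(Y,Y')=1\{A=a\}\Big[\pi^e(a\mid O')\Big\{R+\gamma\sum_cf_c(F^+)\Big\}-f_a(F')\Big].$$
For integrable weights $W=(W_a(H,H'))_a$, define
$$J_{\rm VM}(b)=\sum_a\mathbb Ef_a(F^0),\qquad L(W,b)=J_{\rm VM}(b)+\sum_a\mathbb E[W_a\Delta_a].$$

**Definition 2 (Paired bridges).** Fix a class $\mathcal B$ of candidates.

- A *value bridge* is a $b\in\mathcal B$ with $\bar\Delta_a\equiv0$ for all $a$.
- A *weight bridge* is a $W$ such that, for all $b\in\mathcal B$,
$$\sum_a\mathbb E[W_a\Delta_a]=\sum_a\int\frac{\bar\Delta_a(s,s)}{p_a(s)}\,d^e(\mathrm ds).$$
- A *learnable value bridge* is a $b\in\mathcal B$ with $\mathbb E[\Delta_a\mid H,H']=0$ for all $a$.
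- A *learnable weight bridge* is a $W$ for which $L(W,\cdot)$ is constant on $\mathcal B$.

The last two notions involve only the observed law.

**Theorem 1 (Key identification theorem).**

1. Value and weight bridges are learnable.
2. If a value bridge exists, then $L(W,b)=J$ for every learnable weight bridge $W$ and every $b\in\mathcal B$.
3. If a weight bridge exists, then $J_{\rm VM}(b)=L(W,b)=J$ for every learnable value bridge $b$ and every $W$.
4. Suppose $d^e\ll\mu$, and suppose that $\mathbb E[g(S)\mid H]=0$ implies $g=0$ $\mu$-a.e. for bounded $g$. Let $b$ be a learnable value bridge such that every $\bar\Delta_a(s,\cdot)$ is continuous in one separable pseudometric with measurable balls. Then $J_{\rm VM}(b)=J$.

Parts 2 and 3 make $L$ a doubly robust formula. The continuity in part 4 is automatic when the laws $Q_s$ have a common $\sigma$-finite dominating measure: use their total variation distance.

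To recover the results of Shi et al., suppose $\pi^b$ ignores $O$, take $m=1$ and $H=O^-$, and restrict $\mathcal B$ to $N_a=r_a\circ\tau_O-r_a$. Then
$$\Delta_a=1\{A=a\}\Big[\pi^e(a\mid O)\Big\{R+\gamma\sum_cf_c(O^+)\Big\}-f_a(O)\Big],$$
which is their residual. Set $f_a=b_V(a,\cdot)$ and $W_a=b_W(a,O^-)/(1-\gamma)$, with $b_W$ defined through the normalized occupancy. Each of their four kinds of bridge is then a bridge of the same kind in Definition 2.

Parts 1–3 therefore give their key identification theorem. In these parts, boundedness serves only to make expectations converge. Part 4 gives their completeness theorem for bounded bridges, because $\bar\Delta_a(s,s')$ no longer depends on $s'$.

The gain comes from enlarging $\mathcal B$. For the rest of this subsection it contains all candidates. Put $\rho_a=e_a/p_a$, and define the *confounding kernel*
$$C_a(s,s')=p_a(s)p_a(s')\,\{q_a(s)-q_a(s')\}\,\{\rho_a(s)-\rho_a(s')\}.$$

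**Theorem 2 (Existence of value bridges).** A value bridge exists if and only if the following hold for every $a$:

- (i) some bounded $f_a$ satisfies $\bar f_a=e_aq_a$;
- (ii) $C_a$ is the mean of a null kernel.

Given (i) and $U=O$, condition (ii) holds whenever $\rho_a(s)=\mathbb E[u^{(a)}(O)\mid s,a]$ for some bounded $u^{(a)}$.

The last statement covers unconfounded loggers with bounded ratio $u^{(a)}=\pi^e(a\mid\cdot)/\pi^b(a\mid\cdot)$. It also covers finite models whose logger uses both $S$ and $O$, provided the laws of $O$ given $(s,a)$ are linearly independent in $s$ for each $a$. We next drop linear independence of the observation laws altogether.

**Assumption 1 (Informative past and future).** There are $K<\infty$ states. For some nonempty $\mathcal A_0\subseteq\mathcal A$, each of the following families of measures, indexed by $s$, is linearly independent:
$$\Pr(H\in\cdot\,,S=s),\qquad \Pr(F\in\cdot\mid s),\qquad \Pr(G\in\cdot\mid s,c)\quad(\text{for each }c\in\mathcal A_0).$$

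Call $s$ and $s'$ *twins* if $U$ has the same law given $(s,c)$ as given $(s',c)$, for every $c\in\mathcal A_0$. Consider the condition
$$C_a(s,s')=0\quad\text{for every action }a\text{ and all twins }s,s'.\tag{2}$$

**Theorem 3 (Identification criterion).** Suppose Assumption 1 holds.

1. A weight bridge exists. Under (2), a value bridge exists too. In that case, every model that admits the same split, satisfies Assumption 1 and has the same law of $X$ has the same value.
2. Suppose $U=O$, there are two actions, and $O,R,H$ take finitely many values. Suppose all entries of $\nu$, $P$ and $\Pr(H,S)$ are positive, and either $\mathcal A_0=\mathcal A$ or $\pi^b$ ignores $O$. If (2) fails, another $K$-state model satisfies Assumption 1 and has the same law of $X$ but a different value.

Condition (2) can hold when the latent model is not identified. Assumption 1 has a simple sufficient condition.

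**Corollary 1 (One informative action).** Let there be $K\ge2$ states. Suppose one action $c$ has an invertible state transition matrix, and the laws of $U$ given $(s,c)$ are pairwise distinct. Let $H$ and $F$ each contain $K-1$ full steps, and let the state at the start of $H$ have full support. Then Assumption 1 and (2) hold with $\mathcal A_0=\{c\}$, for every target policy.

A binary observation can therefore suffice for any number of states.

### 4.2 Estimation

Choose feature maps $\phi_H,\phi_F,\phi_U,\phi_G$ into the unit balls of separable Hilbert spaces. We use
$$W_a=\langle\Theta_a,\phi_H(H)\otimes\phi_H(H')\rangle,\qquad f_a=\langle\beta_a,\phi_F(F)\rangle,$$
and choose the null kernels so that
$$\Delta_a=\frac{r_a(Y,Y')+r_a(Y',Y)}2+\sum_c1\{A=A'=c\}\big\langle\Xi_{ac},\{\phi_U(U)-\phi_U(U')\}\otimes\phi_G(G)\otimes\phi_G(G')\big\rangle .$$
We identify $b$ with $(\beta,\Xi)$ and use the Hilbert norms of direct sums and tensor products. Since $\Delta$ is affine in $b$,
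$$L(W,b)=\langle v,b\rangle+\langle\Theta,\zeta+Mb\rangle$$
for vectors $v,\zeta$ and an operator $M$. Each is the expectation of a known function of $(X,X')$. Let $\hat v,\hat\zeta,\hat M$ be the corresponding averages over ordered pairs of distinct units.

For a confidence level $1-\alpha$, set $\varepsilon=8\sqrt{|\mathcal A|/n}\,\{1+\sqrt{2\log(1/\alpha)}\}$. Our estimator is
$$\hat\Theta=\arg\min_\Theta\ \|\hat v+\hat M^*\Theta\|^2+\varepsilon^2\|\Theta\|^2,\qquad \hat J=\langle\hat\Theta,\hat\zeta\rangle.\tag{3}$$
The first term is the squared worst-case violation of the learnable weight equation over $\|b\|\le1$. The minimizer lies in the span of the sampled features, so (3) is a linear system with at most $|\mathcal A|n^2$ unknowns. It does not use $K$, $\mathcal A_0$ or any conditioning constant.

### 4.3 Theoretical Results

Our first bound holds on general state spaces. Define
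$$w(\varepsilon)=\inf_\Theta\big\{1+\|\Theta\|+\|v+M^*\Theta\|/\varepsilon\big\}.$$

**Theorem 4 (Oracle inequality).** With probability at least $1-\alpha$, every $b=(\beta,\Xi)$ with $J_{\rm VM}(b)=J$ satisfies
$$|\hat J-J|\le3w(\varepsilon)\big\{\varepsilon(1+\|b\|)+\|\zeta+Mb\|\big\}.$$
If the feature class contains a value bridge, two consequences follow.

1. If it also contains a learnable weight bridge, the bound is $O(n^{-1/2})$.
2. The bound tends to zero if $d^e\ll\mu$, the completeness condition of Theorem 1(4) holds, the $Q_s$ are dominated, and linear functionals of $\phi_H$ are dense in $L^2(H)$.

For finite models we quantify Assumption 1.

**Assumption 2 (Conditioning).** There are $K$ states and a $\sigma\in(0,1]$ with $p_a(s)\ge\sigma$. For some nonempty $\mathcal A_0\subseteq\mathcal A$, each of the following families of $K$ vectors has smallest singular value at least $\sigma$:
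$$\mathbb E[\phi_H1\{S=s\}],\qquad \mathbb E[\phi_F\mid s],\qquad \mathbb E[\phi_G\mid s,c]\quad(\text{for each }c\in\mathcal A_0).$$

Define the separation
$$\delta(s,s')=\max_{c\in\mathcal A_0}\big\|\mathbb E[\phi_U\mid s,c]-\mathbb E[\phi_U\mid s',c]\big\|.$$
It may be arbitrarily small or zero.

**Theorem 5 (Convergence rate without separation).** Under Assumption 2, with probability at least $1-\alpha$,
$$|\hat J-J|\le\frac{12K\sqrt{|\mathcal A|}}{\sigma^4(1-\gamma)^2}\,\varepsilon+\frac{3\sqrt{|\mathcal A|}}{\sigma^7(1-\gamma)}\sum_{a,s,s'}|C_a(s,s')|\min\Big\{1,\frac{\varepsilon}{\delta(s,s')}\Big\},$$
where $\varepsilon/0=\infty$.

At any fixed model in which $C_a$ vanishes wherever $\delta$ does, the rate is $n^{-1/2}$. For a uniform statement, suppose that for some $\kappa>0$,
$$(1-\gamma)|C_a(s,s')|\le\delta(s,s')^\kappa\quad\text{for all }a,s,s'.\tag{4}$$
This holds if $(1-\gamma)q_a$ and $\rho_a$ are Hölder in $\delta$, with unit constants and exponents that sum to $\kappa$. Since $\delta\le2$, we have $\delta^\kappa\min(1,\varepsilon/\delta)\le2^\kappa\varepsilon^{\min(\kappa,1)}$. Theorem 5 then gives
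$$|\hat J-J|\le c_1(K,|\mathcal A|,\sigma,\kappa,\alpha)\,(1-\gamma)^{-2}\,n^{-\min(\kappa,1)/2}.$$
Both exponents are optimal.

**Theorem 6 (Minimax lower bound).** Let $O,A,R$ be binary, and let the target always play action $1$. Take $F=(O,A,R)$, let $H$ be the preceding triple, and set $U=O$ and $\mathcal A_0=\{0\}$. Use $\phi_U(O)=O$ and one-hot features otherwise. Let $\mathfrak M$ be the class of models of Section 2 with at most $K$ states that satisfy Assumption 2 and (4).

There is a universal $\sigma_0>0$ such that, for $K\ge2$, $\sigma\le\sigma_0$ and $n\ge n_0(\gamma,\kappa)$,
$$\inf_{\tilde J}\sup_{\mathfrak M}\Pr\Big(|\tilde J-J|\ge c_2(\kappa)\,(1-\gamma)^{-2}n^{-\min(\kappa,1)/2}\Big)\ge\frac14,$$
with $c_2(\kappa)>0$. The bound already holds for loggers that ignore $O$.

A uniform root-$n$ rate over this class is thus attainable exactly when $\kappa\ge1$. The estimator (3) attains the optimal rate for every $\kappa$ without knowing it.

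## 5 Example: A Continuous State Observed Through One Bit

Let $S\in[0,1]$, $O\sim\mathrm{Bernoulli}(S)$ and $\mathcal A=\{0,1\}$. The logger ignores $O$ and has smooth positive probabilities $p_a(s)$. The reward is $R=S\xi$, with $\xi$ an independent uniform variable on $[0,1]$. The next state has density proportional to $\exp(c_ass^+)$ on $[0,1]$, with $c_a\ne0$. Take $F=(O,A,R)$ and $H=(A^-,R^-)$. Both $\nu$ and the law of the previous state are uniform.

**A paired value bridge exists for every target.** For smooth $g$, integration gives $\mathbb E[(rg(r))'|_{r=R}\mid S=s]=g(s)$. The functions $e_a$ and $q_a$ are smooth, so condition (i) of Theorem 2 holds. The kernel $C_a$ is smooth and vanishes on the diagonal, so
$$j_a(s,s')=\frac{C_a(s,s')}{p_0(s)p_0(s')(s-s')}$$
extends smoothly to $[0,1]^2$. In (1), take $c=0$, $u(O)=O$, and $k=\partial_r\partial_{r'}\{rr'j_a(r,r')\}$ evaluated at $(R,R')$. The mean is $C_a$, so (ii) holds.

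**The past is complete.** Suppose $\mathbb E[g(S)\mid H]=0$, and let $P_0$ be the transition operator of action $0$. Then $\int_r^1p_0(x)x^{-1}(P_0g)(x)\,\mathrm dx=0$ for almost every $r$, so $P_0g=0$. The Laplace transform of $g$ thus vanishes on an interval, and $g=0$ almost everywhere. Also $d^e\ll\mu$, and the $Q_s$ are dominated. Theorem 1(4) identifies $J$.

**The bridge of Shi et al. need not exist.** Let the target play $A=O$. Their bridge would make $sq_1(s)$ and $(1-s)q_0(s)$ affine, which forces $q_0$ and $q_1$ to be constant. The Bellman equation then makes
$$s/2+\gamma(q_1-q_0)\,\mathbb E[S^+\mid s,a]$$
constant. So $\mathbb E[S^+\mid s,a]$ is affine and nonconstant on $[0,1]$. This is impossible, because it extends to a bounded real-analytic function on $\mathbb R$. By completeness, a learnable bridge of theirs would solve the latent equation almost everywhere, so none exists either.

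## 6 Conclusion

Pairing trajectories lets post-action futures serve as proxies under confounding, and it keeps the moment equations linear. This strictly extends the identification theorem of Shi et al. and gives a rate-optimal estimator for finite latent spaces.

Several questions remain open. Our necessity and lower bound results concern the class in which the reward and the next state may be dependent, and necessity is proved only for two actions. We do not claim that the powers of $K$ and $\sigma$ are optimal. For continuous states, explicit rates require further bounds on $w(\varepsilon)$.

## A Omitted Proofs

### A.1 Proofs for Section 4.1

Let $\mathcal T$ be the Bellman operator of $\pi^e$ on functions of the state. For bounded $g$, telescoping along a target trajectory gives
$$J-\int g\,\mathrm d\nu=\int(\mathcal Tg-g)(s)\,d^e(\mathrm ds).\tag{5}$$
For a candidate, put $\bar f=\sum_a\bar f_a$. Independence of the two units gives
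$$\bar r_a(s,s')=p_a(s)\big\{e_a(s')\,\mathbb E[R+\gamma\bar f(S^+)\mid s,a]-\bar f_a(s')\big\}.\tag{6}$$

**Proof of Theorem 1.** Null kernels have mean zero on the diagonal. By (5) and (6), every candidate satisfies
$$J-J_{\rm VM}(b)=\sum_a\int\frac{\bar\Delta_a(s,s)}{p_a(s)}\,d^e(\mathrm ds).\tag{7}$$
Moreover, $\mathbb E[\Delta_a\mid H,H']=\mathbb E[\bar\Delta_a(S,S')\mid H,H']$, because $H\perp Y\mid S$. Parts 1–3 now follow by the duality argument of Shi et al.

For part 1, the last identity shows that a value bridge is learnable. By (7), a weight bridge has $L(W,\cdot)\equiv J$, so it is learnable too. For part 2, a value bridge $b^\star$ gives $L(W,b)=L(W,b^\star)=J_{\rm VM}(b^\star)=J$. For part 3, a weight bridge $W^\star$ gives $J=L(W^\star,b)=J_{\rm VM}(b)=L(W,b)$.

For part 4, let $E$ range over a countable algebra generating the $\sigma$-field of $H$. The bounded function $g_E(s)=\mathbb E[1\{H'\in E\}\bar\Delta_a(s,S')]$ satisfies $\mathbb E[g_E(S)\mid H]=0$, so it vanishes $\mu$-a.e. Hence $\mathbb E[\bar\Delta_a(s,S')\mid H']=0$ for $\mu$-a.e. $s$. A second use of completeness gives $\bar\Delta_a(s,\cdot)=0$ $\mu$-a.e. for those $s$.

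By separability, for $\mu$-a.e. $s$, every ball centered at $s$ has positive measure. Such an $s$ is a limit of zeros of $\bar\Delta_a(s,\cdot)$, so continuity gives $\bar\Delta_a(s,s)=0$. Now apply (7) and $d^e\ll\mu$. ∎

**Proof of Theorem 2.** Write $B^\top(Y,Y')=B(Y',Y)$. If (i) holds, (6) gives $\bar r_a(s,s')=p_a(s)e_a(s')\{q_a(s)-q_a(s')\}$. Therefore
$$\overline{r_a+r_a^\top}=-C_a.\tag{8}$$
If a null kernel $N_a^\circ$ has mean $C_a$, take $N_a=\frac12(r_a^\top-r_a+N_a^\circ)$. Then $\bar\Delta_a\equiv0$.

Conversely, let $b$ be a value bridge. The diagonal of (6) gives $\bar f_a(s)=e_a(s)\mathbb E[R+\gamma\bar f(S^+)\mid s,a]$. Summing over $a$ yields $\bar f=\mathcal T\bar f$, so $\bar f=V$ and (i) holds. By (8), $C_a$ is the mean of $N_a+N_a^\top=2N_a-(N_a-N_a^\top)$, which is a null kernel.

For the last statement, put $\Gamma=R+\gamma\sum_cf_c(F^+)$, so that $\mathbb E[\Gamma\mid s,a]=q_a(s)$. Use (1) with $c=a$, $u=u^{(a)}$ and $k=\Gamma-\Gamma'$. ∎

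**Proof of Theorem 3(1).** Linear independence provides bounded dual functions $\theta_s,\psi_s,g_{c,s}$ with
$$\mathbb E[\theta_s(H)1\{S=x\}]=\mathbb E[\psi_s(F)\mid x]=\mathbb E[g_{c,s}(G)\mid x,c]=1\{s=x\}.$$
Set
$$W_a=\sum_s\frac{d^e(s)}{p_a(s)}\theta_s(H)\theta_s(H'),\qquad f_a=\sum_se_a(s)q_a(s)\psi_s.\tag{9}$$
Then $\mathbb E[W_a1\{S=x,S'=x'\}]=1\{x=x'\}d^e(x)/p_a(x)$, so $W$ is a weight bridge. The functions $f_a$ satisfy (i).

For an ordered pair $(s,s')$ of non-twins, choose $c\in\mathcal A_0$ and a bounded $u$ with $u_c(s)\ne u_c(s')$. By (1), the null kernel
$$I_{s,s'}=\frac{1\{A=A'=c\}\{u(U)-u(U')\}\,g_{c,s}(G)\,g_{c,s'}(G')}{p_c(s)p_c(s')\{u_c(s)-u_c(s')\}}\tag{10}$$
has mean $1$ at $(s,s')$ and $0$ elsewhere. Under (2), the sum of $C_a(s,s')I_{s,s'}$ over non-twins has mean $C_a$. Theorem 2 gives a value bridge $b$.

This $b$ is learnable in every model with the same law of $X$. If that model satisfies Assumption 1, it has a weight bridge. By Theorem 1(3), its value is $J_{\rm VM}(b)=J$. ∎

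Both impossibility results use one construction. In a tabular model, define the matrices
$$T_{a,r}(x,x^+)=p_a(x)P(r,x^+\mid x,a),\qquad D_{a,o}=\operatorname{diag}\big(\Pr(O=o\mid x,a)\big)_x.$$
Fix states $s\ne s'$ and $t\in[0,1)$. Let $\Pi$ be the identity matrix with row $s$ replaced by the distribution giving mass $1-t$ to $s$ and mass $t$ to $s'$.

*Model $t$* keeps $D_{a,o}$, and replaces $T_{a,r}$ by $\Pi T_{a,r}\Pi^{-1}$ and $\nu$ by $\nu\Pi^{-1}$. Since $\Pi\mathbf1=\mathbf1$, this is a valid model whenever the new entries are nonnegative. Its action probabilities are $\Pi p_a$, and Bayes' rule determines its $Z$ and $\pi^b$. Write $J_t$ and $d^e_t$ for its value and occupancy.

**Lemma 1 (Mixing two states).** Suppose model $t$ is valid and every $D_{a,o}$ has equal entries at $s$ and $s'$. Then model $t$ started from $\xi\Pi^{-1}$ has the same observable law as the original model started from $\xi$. Moreover,
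$$J_t-J=-t(1-t)\,d^e_t(s)\sum_a\frac{C_a(s,s')}{(1-t)p_a(s)+tp_a(s')}.\tag{11}$$
If $\pi^e$ ignores the observation, (11) holds without the condition on $D_{a,o}$.

*Proof.* The probability of an observed sequence is $\xi\prod_i(D_{a_i,o_i}T_{a_i,r_i})\mathbf1$. Each $D_{a,o}$ commutes with $\Pi$, so the conjugations cancel. This proves the first claim.

Under either hypothesis, the target's action probabilities in model $t$ are $\Pi e_a$. Apply (5) in model $t$ to $g=\Pi V$, whose initial mean is $J$. In that model,
$$\mathbb E[R+\gamma g(S^+)\mid x,a]=\frac{\Pi(p_aq_a)(x)}{\Pi p_a(x)}.$$
The Bellman residual of $g$ is therefore
$$\sum_a\frac{\Pi e_a\cdot\Pi(p_aq_a)-\Pi p_a\cdot\Pi(e_aq_a)}{\Pi p_a}.$$
It vanishes at $x\ne s$. At $x=s$, the $a$-th numerator expands to $-t(1-t)C_a(s,s')$. ∎

**Proof of Theorem 3(2).** Choose twins $s,s'$ that violate (2). By hypothesis, every $D_{a,o}$ has equal entries at these states. Give model $t$ the joint law $\Pr(H=h,S=\cdot)\Pi^{-1}$ for the past and the state. For small $t>0$, positivity makes this model valid, and continuity preserves Assumption 1. Lemma 1 shows that the law of $X$ is unchanged. Also $d^e_t(s)>0$.

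If $p_1(s)=p_1(s')$, the two states have the same joint law of $(O,A)$. They then have the same $\rho_a$, so both confounding kernels vanish at $(s,s')$, contrary to our choice. Hence the two denominators in (11) are nonconstant affine functions of $t$ that sum to one, and so they are linearly independent. The sum in (11) therefore has at most one zero. Thus $J_t\ne J$ for some small $t>0$. ∎

**Proof of Corollary 1.** For a subspace $\mathcal U\subseteq\mathbb R^K$, let $\mathcal U^\sharp$ be the span of the vectors $\operatorname{diag}(u_c)x$, with $x\in\mathcal U$ and $u$ bounded. It contains $\mathcal U$. The functions $u_c$ separate the states, so these diagonal matrices generate the algebra of all diagonal matrices. Consequently, if $\mathcal U$ is proper and contains a strictly positive vector, then $\dim\mathcal U^\sharp>\dim\mathcal U$.

Let $T=\operatorname{diag}(p_c)P_c$, where $P_c$ is the transition matrix of action $c$. Since $T$ is nonnegative and invertible, both $T$ and $T^\top$ preserve dimension and strict positivity.

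Start from $\mathcal U_0=\operatorname{span}\{\mathbf1\}$, and set $\mathcal U_{j+1}=(T\mathcal U_j)^\sharp$. Every vector in $\mathcal U_j$ is the conditional mean of a bounded function of the next $j$ steps. The dimension grows until it reaches $K$, so $\mathcal U_{K-1}=\mathbb R^K$. The laws of $F$ are thus linearly independent. Since $P_c$ is invertible and $G$ contains $F^+$, so are the laws of $G$ given $(s,c)$.

For the past, start from the span of the state distribution at the beginning of $H$, and iterate $\mathcal U\mapsto T^\top\mathcal U^\sharp$. After $K-1$ steps, every vector in $\mathbb R^K$ has the form $(\mathbb E[\theta(H)1\{S=s\}])_s$. Finally, distinct states are never twins, so (2) holds. ∎

### A.2 Proofs for Section 4.3

**Proof of Theorem 4.** Regard $(\hat v,\hat\zeta,\hat M)$ as one Hilbert-valued U-statistic, with the Hilbert–Schmidt norm on the operator. The kernels of $\hat v$ and $\hat\zeta$ have squared norms at most $|\mathcal A|$ and $1$. The $\beta$-part and the $\Xi$-part of the kernel of $\hat M$ each have squared norm at most $4|\mathcal A|$. The joint kernel thus has norm at most $B=4\sqrt{|\mathcal A|}$.

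Terms with disjoint indices are independent, and at most a fraction $4/n$ of the pairs of terms share an index. The expected norm of the error is therefore at most $2B/\sqrt n$. Changing one unit changes that norm by at most $4B/n$. By McDiarmid's inequality, all three errors are at most $\varepsilon$ with probability at least $1-\alpha$. We work on this event.

For any $\Theta$, both $\|\hat v+\hat M^*\Theta\|$ and $\varepsilon\|\Theta\|$ are at most $\varepsilon(1+\|\Theta\|)+\|v+M^*\Theta\|$. The minimum in (3) is thus at most $2\varepsilon^2w^2$, where $w=w(\varepsilon)\ge1$. It follows that
$$\|\hat\Theta\|\le\sqrt2\,w,\qquad \|v+M^*\hat\Theta\|\le\|\hat v+\hat M^*\hat\Theta\|+\varepsilon\|\hat\Theta\|+\varepsilon\le3\varepsilon w.$$
If $\langle v,b\rangle=J$, then
$$\hat J-J=\langle\hat\Theta,\hat\zeta-\zeta\rangle+\langle\hat\Theta,\zeta+Mb\rangle-\langle v+M^*\hat\Theta,b\rangle.$$
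Cauchy–Schwarz proves the inequality.

A value bridge $b^\star$ has $\zeta+Mb^\star=0$ and $\langle v,b^\star\rangle=J$. A learnable weight bridge has $v+M^*\Theta=0$, which bounds $w$ and proves part 1.

For part 2, suppose $Mb=0$. By density, $b^\star+b$ is a learnable value bridge, so Theorem 1(4) gives $\langle v,b\rangle=0$. Thus $v$ lies in $(\ker M)^\perp$, the closure of the range of $M^*$. Hence $\varepsilon w(\varepsilon)\to0$. ∎

**Proof of Theorem 5.** By Assumption 2, the dual functions in (9) and (10) can be taken linear in the features, with coefficient norms at most $1/\sigma$. Then (9) gives
$$w(\varepsilon)\le\frac{2\sqrt{|\mathcal A|}}{\sigma^3(1-\gamma)},\qquad 1+\|\beta\|\le\frac{2K}{\sigma(1-\gamma)},\qquad J_{\rm VM}(b)=J.$$

For each ordered pair with $\delta(s,s')>\varepsilon$, choose $c\in\mathcal A_0$ and a unit-norm linear functional $u$ of $\phi_U$ such that $u_c(s)-u_c(s')=\delta(s,s')$. The coefficient tensor of $I_{s,s'}$ then has norm at most $1/\{\sigma^4\delta(s,s')\}$. Let $\Xi$ represent $\frac12\sum C_a(s,s')I_{s,s'}$, summed over these pairs only. By (8), $\bar\Delta_a=-\frac12C_a1\{\delta\le\varepsilon\}$. Therefore
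$$\|\Xi\|\le\frac1{2\sigma^4}\sum_{a,\ \delta(s,s')>\varepsilon}\frac{|C_a(s,s')|}{\delta(s,s')},\qquad \|\zeta+Mb\|\le\frac12\sum_{a,\ \delta(s,s')\le\varepsilon}|C_a(s,s')|.$$
Substitute these bounds into Theorem 4. ∎

**Proof of Theorem 6.** We use two states and parameters $t,\delta_0,\eta\in[0,\frac14]$.

*Construction.* Let $\nu$ be uniform. The observation is Bernoulli with mean $\frac12$ in state 1 and $\frac12+\delta_0$ in state 2, independently of the action. For action 1, set
$$T_{1,0}=\operatorname{diag}(\tfrac14,\tfrac14),\qquad T_{1,1}=\operatorname{diag}(\tfrac14,\tfrac14+\eta).$$
Let $\Lambda$ be the $2\times2$ matrix with $\frac34$ on the diagonal and $\frac14$ off it. Action 0 has the remaining probabilities $p_0=(\frac12,\frac12-\eta)$. Under action 0, the reward and the next state are drawn independently from the current state's row of $\Lambda$.

Form model $t$ with $s=1$ and $s'=2$. In each model, $H$ is the first step of a trajectory from that model's initial law. The matrix $T_{1,0}$ is unchanged, and
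$$\Pi T_{1,1}\Pi^{-1}=\begin{pmatrix}\frac14&t\eta\\0&\frac14+\eta\end{pmatrix}.$$
In $\nu$ and in each row of $\Pi T_{0,r}$, the second entry is at least one third of the first. Since $t/(1-t)\le\frac13$, multiplication by $\Pi^{-1}$ keeps them nonnegative. So model $t$ is valid, and its logger ignores $O$.

*Membership in $\mathfrak M$.* All action probabilities are at least $\frac14$. The matrices
$$\Pr(A=0,R=\cdot\mid S=\cdot)=\Pi\operatorname{diag}(p_0)\Lambda,\qquad \Pr(A^-=0,R^-=\cdot\,,S=\cdot)=\tfrac12\Lambda\operatorname{diag}(p_0)\Lambda\Pi^{-1}$$
are invertible. All three families in Assumption 2 thus have rank two on the compact parameter box. Continuity gives a universal $\sigma_0$.

In model $t$, both mean rewards of action 1 lie in $[\frac12,\frac12+\eta]$, and so do both probabilities of that action. Hence $(1-\gamma)|C_1|\le\eta^2$, while $C_0=0$ and $\delta(1,2)=\delta_0$. Choosing $\eta=\delta_0^{\kappa/2}/4$ ensures (4).

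*Difference in value.* In model 0, $C_1(1,2)=-\eta^2/\{(1+2\eta)(1-\gamma)\}$. In model $t$, the target leaves state 1 with probability $\lambda=2t\eta/(1+2t\eta)$ at each step and never returns. Thus $d^e_t(1)=1/\{2(1-t)(1-\gamma+\gamma\lambda)\}$. Whenever $2t\eta\le1-\gamma$, equation (11) gives
$$J_t-J_0=\frac{t\eta^2}{(1+2\eta)(1+2t\eta)(1-\gamma)(1-\gamma+\gamma\lambda)}\ge\frac{t\eta^2}{4(1-\gamma)^2}.\tag{12}$$

*Distance between data laws.* For each value of $X$, the difference between its probabilities in models $t$ and $0$ is a smooth function on the parameter box. It vanishes at $t=0$, and by Lemma 1 it also vanishes at $\delta_0=0$. It is therefore $O(t\delta_0)$, with a universal constant.

A unit consists of four observed steps, so each value of $X$ has probability at least $64^{-4}$ in model 0. The $\chi^2$ divergence of one unit is thus $O(t^2\delta_0^2)$. By Pinsker's inequality, there is a universal $c\in(0,\frac14]$ such that the two $n$-sample laws are within $\frac12$ in total variation whenever $t\delta_0\le c/\sqrt n$.

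For $\kappa\le1$, take $t=\frac14$ and $\delta_0=c/\sqrt n$. For $\kappa>1$, take $\delta_0=\frac14$ and $t=c/\sqrt n$. In both cases $2t\eta\le1-\gamma$ for $n\ge n_0(\gamma,\kappa)$, and (12) is at least $2c_2(\kappa)(1-\gamma)^{-2}n^{-\min(\kappa,1)/2}$ for some $c_2(\kappa)>0$. By Le Cam's two-point argument, every estimator errs by at least half this gap, with probability at least $\frac14$, in one of the two models. ∎
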